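\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\Pd}{\mathrm P}
\newcommand{\MI}{\mathrm I}
\newcommand{\Ls}{\mathrm L}
\newcommand{\Zs}{\tilde{\bm Z}}
\newcommand{\gap}{\Delta\mathrm L^{\textup{avg}}}

\begin{document}

\title{A Short Proof of the Conditional Mutual Information Bound for Meta-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A meta-learner uses data from finitely many tasks to tune a base-learner for tasks that it has not yet seen. Rezazadeh, Jose, Durisi, and Simeone (2020) bounded the average generalization gap of any such procedure by two conditional mutual information (CMI) terms. This paper proves their bound directly from the definition of CMI, with the same assumptions and constants. The bits that select the training data are revealed one at a time, and both the gap and the CMI terms are expressed exactly through their successive posterior means. The Cauchy--Schwarz inequality and a quadratic lower bound on one scalar function then finish the proof. No exponential moment, change of measure, parameter optimization, or comparison between mutual informations is needed. An example shows where the remaining slack lies.
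\end{abstract}

\section{Introduction}
In meta-learning, experience with several related tasks is condensed into a hyperparameter, which a \emph{base-learner} then uses on a new task~\cite{baxter}. The \emph{meta-learner} chooses the hyperparameter from $N$ tasks with $M$ samples each. It can therefore overfit to the tasks, just as the base-learner can overfit to the samples. The combined effect is measured by the \emph{average meta-generalization gap} $\gap$, the expected test loss on a new task minus the expected training loss on the observed tasks.

Rezazadeh \emph{et al.}~\cite[Thm.~1]{rjds} showed that $\gap$ is small if the outputs of the two learners say little about which entries of a larger data pool were used for training. Our purpose is to give a simpler proof of this theorem.

\paragraph*{Related Work}
Mutual information bounds on generalization~\cite{russo,xu} were carried over to meta-learning by Jose and Simeone~\cite{jose}, who split the gap into an environment-level part and a task-level part. In~\cite{rjds}, this split is combined with the conditional mutual information (CMI) framework of Steinke and Zakynthinou~\cite{sz}. Each part is handled by the method of~\cite{hd20}: a subgaussian estimate under a decoupled distribution, a change of measure, Jensen's inequality, and an optimization over a free parameter. Invoking the single-task theorem of~\cite{sz} instead would move the same steps into a citation.

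Hellstr\"om and Durisi~\cite[Thm.~1, Cor.~1]{hd22} gave a second derivation, with separate selection bits for the unobserved tasks. They first prove a sharper bound in terms of individual losses. They then relax it, using Jensen's inequality and a chain of inequalities between mutual informations. The single-step analysis of Wen \emph{et al.}~\cite{wen} rests on the Donsker--Varadhan formula and leads to different information terms.

\paragraph*{Contributions}
We keep the split into two levels and replace the rest of the argument. Reveal the selection bits in order, and let $m_k$ be the posterior mean of the sign of the $k$th bit just before it is revealed. Up to normalization, each part of the gap equals $\E\sum_k m_kd_k$, where the $d_k$ are loss differences. The corresponding CMI equals $\E\sum_k\varphi(m_k)$ for an explicit function $\varphi$. Apart from the bound on the loss, the whole proof thus contains two inequalities: Cauchy--Schwarz and $\varphi(m)\ge m^2/2$. It uses no result from the papers cited here and is given in full in the two appendices.

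The ingredients have precedents. The scalar inequality is Pinsker's inequality for a coin against a fair coin. Impagliazzo, Moore, and Russell~\cite{imr} combined it with subadditivity of entropy to bound the squared biases of a binary vector. Conditioning on successive coordinates is the device behind Marton's transportation inequality~\cite{marton}. In single-task learning, subgaussian estimates have been avoided through total variation~\cite[Cor.~3]{rbts} and through a logarithmic test function in a variational formula~\cite{wm}. Closest to our argument is Yueksel~\cite[Secs.~4, 5.2]{yueksel}, who applies a one-bit form of Proposition~\ref{prop} below, traced there to earlier work including~\cite{topsoe}, and sums it by Cauchy--Schwarz.

These three single-task arguments produce one information term per bit. To reach the theorem of~\cite{rjds} from them, one must still merge the terms by superadditivity of mutual information and, for~\cite{wm,yueksel}, pass from losses to outputs by data processing. One must also account for the sample-selection bits, on which the environment-level losses depend. Sequential posteriors make all three steps unnecessary, because they give an identity for the very CMI that appears in the theorem. Our contribution is this proof; we do not claim a new bound.

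\section{Problem Definition}
We work in the setting of~\cite{rjds}. Spaces are standard Borel, maps are measurable, and logarithms are natural.

\paragraph*{Base-Learner}
A task $\tau$ specifies a distribution $\Pd_{Z|T=\tau}$ on $\mathcal Z$. From a data set $\bm z=(z^1,\dots,z^M)$ and a hyperparameter $u$, the base-learner draws a model $W$ according to a kernel $Q(\mathrm dw|\bm z,u)$. For a loss function $\ell$, write
\begin{equation}
\Ls_{\bm z}(w)=\frac1M\sum_{j=1}^M\ell(w,z^j).
\end{equation}

\paragraph*{Meta-Learner}
The meta-training set $\bm D=(\bm D_1,\dots,\bm D_N)$ has independent components. Each consists of $M$ independent samples from a task drawn from $\Pd_T$. The meta-learner is an arbitrary kernel $\Pd_{U|\bm D}$. The \emph{meta-training loss} and the \emph{meta-generalization loss} of $u$ are
\begin{align}
\Ls_{\bm D}(u)&=\frac1N\sum_{i=1}^N\int\Ls_{\bm D_i}(w)\,Q(\mathrm dw|\bm D_i,u),\\
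\Ls(u)&=\E\int\ell(w,Z')\,Q(\mathrm dw|\bm Z,u).\label{eq:pop}
\end{align}
In~\eqref{eq:pop}, $T\sim\Pd_T$ and, given $T$, the sample $Z'$ and the $M$ entries of $\bm Z$ are independent with law $\Pd_{Z|T}$. The quantity to be bounded is
\begin{equation}
\gap=\E\bigl[\Ls(U)-\Ls_{\bm D}(U)\bigr].
\end{equation}

\section{The CMI Framework for Meta-Learning}
\subsection{Supersamples and Selection Bits}
Draw $2N$ independent tasks from $\Pd_T$, and $2M$ independent samples from each. The resulting array $\Zs$, with one row per task, is the \emph{meta-supersample}. For $1\le i\le N$ and $r\in\{0,1\}$, denote row $i+rN$ by $\bm V_{i,r}$. Given a row $\bm v$ and a vector $\bm s\in\{0,1\}^M$, put
\begin{equation}
\bm v(\bm s)=\bigl(v^{j+Ms^j}\bigr)_{j=1}^M.
\end{equation}
A bar denotes bitwise complement, so $\bm v(\bar{\bm s})$ is the other half of the row.

Let $\bm R\in\{0,1\}^N$ and $\bm S=(\bm S_1,\dots,\bm S_N)$, with $\bm S_i\in\{0,1\}^M$, consist of independent fair bits, independent of the tasks and of $\Zs$. Set $\bm D_i=\bm V_{i,R_i}(\bm S_i)$. Given all these variables, draw $U$ from $\Pd_{U|\bm D}$.

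\subsection{Output of the Base-Learner}\label{sec:output}
The base-learner can be run on either row of a pair:
\begin{align*}
\bm V_i&=\bm V_{i,\bar R_i}\quad\text{for all $i$ (the \emph{held-out} rows), or}\\
\bm V_i&=\bm V_{i,R_i}\quad\text{for all $i$ (the \emph{selected} rows).}
\end{align*}
The first choice appears in~\cite[Eq.~(13)]{rjds} and the second in~\cite[Eq.~(15)]{rjds}, so we treat both. In either case, given all preceding variables, $W_i$ is drawn from $Q(\cdot|\bm V_i(\bm S_i),U)$.

\section{The CMI-Based Bound on $\gap$}
\subsection{Main Result}
\begin{theorem}[Rezazadeh et al.~\cite{rjds}]\label{thm}
Let $\ell$ take values in a bounded interval $[a,b]$. For either choice of rows in Section~\ref{sec:output},
\begin{align}
|\gap|\le{}&\sqrt{\frac{2(b-a)^2\,\MI(U;\bm R,\bm S|\Zs)}{N}}\nonumber\\
&+\frac1N\sum_{i=1}^N\sqrt{\frac{2(b-a)^2\,\MI(W_i;\bm S_i|\Zs,R_i)}{M}}.\label{eq:main}
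\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:thm}. It also shows that~\eqref{eq:main} remains valid under the following changes.
\begin{enumerate}
\item[(i)] The first CMI may be replaced by $\MI(U;\bm R|\Zs,\bm S)$. This refinement, like the absolute value, appears in~\cite[Cor.~1]{hd22}.
\item[(ii)] The second CMI may be replaced by $\MI(W_i;\bm S_i|\bm V_i)$, the single-row form mentioned after the theorem in~\cite{rjds}.
\item[(iii)] For the held-out rows, $W_i$ may be drawn from the averaged kernel $\int Q(\cdot|\bm V_i(\bm S_i),u)\,\Pd_U(\mathrm du)$, as in~\cite[Eq.~(14)]{rjds}.
\end{enumerate}

\subsection{A Quadratic Inequality}
Both terms of~\eqref{eq:main} come from one statement about fair bits. Recall that, when $\bm B$ takes finitely many values,
\begin{equation}\label{eq:def}
\MI(X;\bm B|Y)=\E\log\frac{\Pd(\bm B|X,Y)}{\Pd(\bm B|Y)},
\end{equation}
where the conditional probability mass functions are evaluated at the realized $\bm B$.

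\begin{proposition}\label{prop}
Let $\bm B$ be uniform on $\{0,1\}^n$ and independent of $Y$, and let $X$ be any random variable. For each $k$, let $d_k$ be a bounded function of $(X,Y,B_1,\dots,B_{k-1})$. Then
\begin{equation}\label{eq:prop}
\Bigl(\E\sum_{k=1}^n(-1)^{B_k}d_k\Bigr)^2\le2\,\MI(X;\bm B|Y)\;\E\sum_{k=1}^nd_k^2.
\end{equation}
\end{proposition}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:prop}.
\end{IEEEproof}

The dependence of $d_k$ on earlier bits is what suits the proposition to meta-learning. The loss difference between two paired tasks depends on $\bm S$, so we reveal $\bm S$ before $\bm R$.

\section{Example}
We follow the proof in a case where every quantity is explicit. There is a single task, with data uniform on $[0,1]$. The meta-learner stores its input, $U=\bm D$, and the base-learner returns $U$. The loss $\ell(w,z)$ is $0$ if $z$ occurs in $w$ and $1$ otherwise, so $\gap=1$.

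The entries of $\Zs$ are almost surely distinct, and hence $(U,\Zs)$ determines every selection bit. The two CMIs in~\eqref{eq:main} are therefore $N(M+1)\log2$ and $M\log2$. Now take the held-out rows and use forms (i) and (ii). The first CMI becomes $N\log2$. The second vanishes, since $W_i=U$ is independent of $(\bm V_i,\bm S_i)$. In particular, the two forms of the task-level CMI can differ when $W_i$ is generated from the actual $U$.

The resulting bound is $\sqrt{2\log2}\approx1.18$ for all $N$ and $M$. In the notation of the appendices, the environment-level posterior means and loss differences satisfy $m_i=d_i=(-1)^{R_i}$, so Cauchy--Schwarz holds with equality. All of the slack comes from replacing $\varphi(\pm1)=\log2$ by $1/2$.

\section{Conclusion}
Once the selection bits are revealed in order, the meta-generalization gap and the CMI terms of~\cite{rjds} are described by the same posterior means. The gap is linear in these means and the CMI is at least quadratic in them. This accounts for both the square roots and the constant $2$ in the bound.

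\appendices

\section{Proof of Proposition~\ref{prop}}\label{app:prop}
Put $\varepsilon_k=(-1)^{B_k}$ and $m_k=\E[\varepsilon_k|\mathcal F_k]$, where $\mathcal F_k=\sigma(X,Y,B_1,\dots,B_{k-1})$. Given $\mathcal F_k$, the sign $\varepsilon_k$ equals $\pm1$ with probability $(1\pm m_k)/2$. Multiplying these probabilities gives $\Pd(\bm B|X,Y)=2^{-n}\prod_k(1+\varepsilon_km_k)$, whereas $\Pd(\bm B|Y)=2^{-n}$. Substitute into~\eqref{eq:def} and condition the $k$th term on $\mathcal F_k$:
\begin{equation}\label{eq:info}
\MI(X;\bm B|Y)=\sum_k\E\log(1+\varepsilon_km_k)=\sum_k\E\,\varphi(m_k),
\end{equation}
where, with $0\log0=0$,
\begin{equation*}
\varphi(m)=\tfrac{1+m}2\log(1+m)+\tfrac{1-m}2\log(1-m).
\end{equation*}
Since $\varphi(0)=\varphi'(0)=0$ and $\varphi''(m)=1/(1-m^2)\ge1$, we have $\varphi(m)\ge m^2/2$ on $[-1,1]$. Thus $\E\sum_km_k^2\le2\,\MI(X;\bm B|Y)$. Finally, $d_k$ is $\mathcal F_k$-measurable, so conditioning and Cauchy--Schwarz give
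\begin{equation*}
\Bigl(\E\sum_k\varepsilon_kd_k\Bigr)^2=\Bigl(\E\sum_km_kd_k\Bigr)^2\le\E\sum_km_k^2\cdot\E\sum_kd_k^2,
\end{equation*}
and~\eqref{eq:prop} follows.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm}}\label{app:thm}
Define the training and test losses on row $\bm V_{i,r}$ by
\begin{align*}
e_i(r)&=\int\Ls_{\bm V_{i,r}(\bm S_i)}(w)\,Q(\mathrm dw|\bm V_{i,r}(\bm S_i),U),\\
t_i(r)&=\int\Ls_{\bm V_{i,r}(\bar{\bm S}_i)}(w)\,Q(\mathrm dw|\bm V_{i,r}(\bm S_i),U).
\end{align*}
They are functions of $(U,\Zs,\bm S)$ with values in $[a,b]$.

Given any value of $(\bm R,\bm S)$, the pair $(\bm D,U)$ has its original law and is independent of the held-out rows. Moreover, the two halves of each held-out row are independent samples given their common task. Hence
\begin{equation}\label{eq:gap}
\gap=\frac1N\sum_i\E\bigl[t_i(\bar R_i)-e_i(R_i)\bigr].
\end{equation}
If the $\bm V_i$ are the held-out rows, add and subtract $e_i(\bar R_i)$ in~\eqref{eq:gap} and put $d_i=e_i(1)-e_i(0)$. If they are the selected rows, add and subtract $t_i(R_i)$ and put $d_i=t_i(1)-t_i(0)$. In both cases, the $i$th bracket becomes $(-1)^{R_i}d_i$ plus the test loss minus the training loss on $\bm V_i$. With $d_{ij}=\ell(W_i,V_i^{j+M})-\ell(W_i,V_i^j)$, this gives
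\begin{align}
\gap={}&\frac1N\,\E\sum_i(-1)^{R_i}d_i\nonumber\\
&+\frac1N\sum_i\frac1M\,\E\sum_j(-1)^{S_i^j}d_{ij}.\label{eq:signed}
\end{align}
All the coefficients $d_i$ and $d_{ij}$ are at most $b-a$ in absolute value.

Apply Proposition~\ref{prop} with $X=U$, $Y=\Zs$, and $\bm B=(\bm S,\bm R)$ in this order, giving coefficient $0$ to the bits of $\bm S$. This yields
\begin{equation*}
\Bigl|\E\sum_i(-1)^{R_i}d_i\Bigr|\le(b-a)\sqrt{2N\,\MI(U;\bm R,\bm S|\Zs)}.
\end{equation*}
With $X=W_i$, $Y=(\Zs,R_i)$, and $\bm B=\bm S_i$, it yields
\begin{equation*}
\Bigl|\E\sum_j(-1)^{S_i^j}d_{ij}\Bigr|\le(b-a)\sqrt{2M\,\MI(W_i;\bm S_i|\Zs,R_i)}.
\end{equation*}
Substituting both into~\eqref{eq:signed} proves~\eqref{eq:main}.\hfill$\blacksquare$

\paragraph*{Forms (i)--(iii)}
For (i), take $Y=(\Zs,\bm S)$ and $\bm B=\bm R$ in the first application. For (ii), take $Y=\bm V_i$ in the second; this row is a function of $(\Zs,R_i)$ and so is independent of $\bm S_i$. For (iii), the observation preceding~\eqref{eq:gap} shows that $U$ is independent of $(\bm V_i,\bm S_i)$. Averaging the kernel over $U$ therefore preserves the law of $(\bm V_i,\bm S_i,W_i)$, and with it~\eqref{eq:signed}. Proposition~\ref{prop} still applies, since it places no condition on $X$.

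\end{document}
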